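# An Order Barrier for Newton Methods on the Orthogonal Group with Brockett's Cost

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Newton methods are considered for Brockett's cost $\operatorname{tr}(DUH_0U^T)$ on $\mathrm O(N)$, where $N\ge3$ and $D$ is diagonal with distinct entries. A method consists of a smooth affine connection, which defines the Hessian, and a smooth retraction, which applies the step. The two are chosen separately and may depend on $D$ but not on $H_0$. Order means the local one-step order valid for every symmetric $H_0$ with distinct eigenvalues. It is shown that no method with a symmetric Hessian has order four. A connection admits order four if and only if its Newton equation is the nonsymmetric one of Mahony (1996), up to a change of weights and a diagonal term, and it then admits every order. Exactly one Riemannian metric, up to a locally constant factor, admits order three. It is the metric in which the gradient flow of the cost is the Toda flow.

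## 1. INTRODUCTION

A Newton method on a manifold involves two choices that are hidden in $\mathbb R^n$. One must decide what the Hessian is away from a critical point, and how a tangent vector is turned into a new point. All smooth choices give quadratic convergence. When the cost belongs to a family known in advance, one may hope that a good choice gives more.

The family studied here is that of Brockett (1991):

$$
\begin{aligned}
&\text{Maximize}\quad \phi(U)=\operatorname{tr}(DUH_0U^T),\qquad D=\operatorname{diag}(d_1,\dots,d_N),\quad d_1<\dots<d_N,\\
&\text{subject to}\quad U\in \mathrm O(N).
\end{aligned}
$$

The weights $D$ are fixed, and the symmetric matrix $H_0$ is the datum. At a maximum, $H=UH_0U^T$ is diagonal. The Lie group Newton method of Mahony (1996) solves¹

$$
\big[D+[D,X],\,H\big]=0 \tag{1}
$$

for a skew symmetric matrix $X$ and replaces $U$ by $e^XU$. Mahony proved quadratic convergence and compared the method with the QR algorithm. His Hessian is not symmetric, and he pointed out (Remark 3.2) that his equation differs from the Riemannian one of Smith (1993).

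Several other constructions are available. Owren and Welfert (2000) linearize a map from a Lie group to its Lie algebra, and Mahony and Manton (2002) place several Lie group methods in a common framework of invariant connections. Adler et al. (2002) replace the exponential by a general retraction. Hüper and Trumpf (2004) and Manton (2015) use one local parametrization to form the Hessian and another to take the step. The general convergence theorems in these works give order two.

Higher order is known in special situations. The Riemannian Newton method converges cubically for the Rayleigh quotient on spheres and Grassmann manifolds (Smith, 1994; Absil, Mahony, and Sepulchre, 2008), and Nguyen (2019) gives a criterion for cubic convergence of generalized Rayleigh quotient iterations. The closest result is that of Smith (1994, Remark 4.11). He shows that the bi-invariant Riemannian method for $\phi$ converges cubically when the limiting diagonal matrix is a multiple of $D$. He also obtains cubic convergence for a different cost, the sum of squares of the off-diagonal entries. Manton (2015, §1.1) asks how a Newton method should be adapted to a family of costs, and takes Brockett's cost as an example. The classical order barriers for general functions (Traub, 1964) do not apply to this question, since two derivatives of $\phi$ at one point determine $H_0$ up to a multiple of the identity.

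In this paper I determine, for $N\ge3$, the highest order that each smooth affine connection allows. The retraction is arbitrary, provided that it is smooth and independent of $H_0$, and the order is required to hold for all $H_0$ with distinct eigenvalues. The answer is two, three, or unbounded. The last case occurs exactly when the Newton equation is (1), possibly with other weights and an extra diagonal term (Theorem 3.3). Consequently no symmetric Hessian allows order four (Theorem 4.2). This covers every Riemannian metric and every smooth method with two parametrizations. Among all Riemannian metrics, invariant or not, only one up to scale allows order three (Theorem 4.3). That metric is known from the theory of gradient flows on real flag manifolds (Duistermaat, Kolk, and Varadarajan, 1983; Eschenburg and Mare, 2006). To my knowledge the three theorems are new.

Three sections follow. Section 2 defines the class of methods and reduces the order to a condition that is linear in the eigenvalues. Section 3 classifies the Newton equations that admit orders three and four. Section 4 treats symmetric Hessians and Riemannian metrics, and ends with a comparison of the standard methods.

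> ¹ Equation (14) of Mahony (1996) is printed with $-X$ in place of $X$. The sign used here is the one that follows from his Algorithm 3.1.

## 2. NEWTON METHODS ON THE ORTHOGONAL GROUP

In this section the Newton equation of a general connection is written in matrix form. Throughout, $N\ge3$, norms are Frobenius norms, and $d_{ij}=d_i-d_j$.

Let $\mathrm{Sk}(N)$ be the space of skew symmetric matrices, and put $E_{ij}=e_ie_j^T-e_je_i^T$. Each $X\in\mathrm{Sk}(N)$ defines a right invariant vector field $\tilde X(U)=XU$. The Hessian of $\phi$ with respect to a smooth affine connection $\nabla$ is

$$
\mathscr H(X,Z)=\tilde X\tilde Z\phi-(\nabla_{\tilde X}\tilde Z)\phi .
$$

A *retraction* is a smooth map $(U,X)\mapsto R_U(X)\in\mathrm O(N)$, defined for small $X\in\mathrm{Sk}(N)$, such that $R_U(X)=I+X+\mathbf O(\|X\|^2)$. Neither $\nabla$ nor $R$ is assumed to be invariant, and no relation between them is assumed. Both are independent of $H_0$.

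**ALGORITHM 2.1** (Newton method defined by $\nabla$ and $R$).

Given $U\in \mathrm O(N)$, find $X\in\mathrm{Sk}(N)$ such that, at $U$,

$$
\tilde Z\phi+\mathscr H(X,Z)=0\qquad\text{for all }Z\in\mathrm{Sk}(N). \tag{2}
$$

Take $U_+=R_U(X)U$ as the next iterate.

The derivative of $H=UH_0U^T$ along $\tilde X$ is $[X,H]$. Hence

$$
\tilde E_{ij}\phi=2d_{ij}H_{ij},\qquad 
\tilde X\tilde E_{ij}\phi=2d_{ij}\sum_k\big(X_{ik}H_{kj}+X_{jk}H_{ki}\big). \tag{3}
$$

Take $Z=E_{ij}$ in (2) and divide by $2d_{ij}$. The Newton equation becomes $F_{ij}(X,H)=0$ for $i\ne j$, where

$$
F_{ij}(X,H)=H_{ij}+X_{ij}(H_{jj}-H_{ii})+K_{ij}(X,H). \tag{4}
$$

Here $K_{ij}=K_{ji}$ is a bilinear form in $X$ and the off-diagonal part of $H$. Its coefficients depend smoothly on $U$, and I write $F^U$ when this matters. By (3), the map $Z\mapsto\tilde Z\phi$ identifies $\mathrm{Sk}(N)$ with the linear forms in the off-diagonal entries of $H$. Thus every smooth family $(K_{ij})$ comes from exactly one connection.

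Mahony's method uses $R_U(X)=e^X$ and $\mathscr H(X,Z)=\tilde Z\tilde X\phi$, which corresponds to $\nabla_{\tilde X}\tilde Z=[\tilde X,\tilde Z]$. In this case (2) reads $\operatorname{tr}\big((D+[D,X])[Z,H]\big)=0$ for all $Z$, which is (1).

A *problem* is a pair $(V,\Lambda)$ with $V\in\mathrm O(N)$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$, $\lambda_1<\dots<\lambda_N$. It represents the matrix $H_0=V^T\Lambda V$ together with the maximizer $V$ of $\phi$. The map $(V,\Lambda)\mapsto H_0$ is a finite covering of the set of symmetric matrices with distinct eigenvalues.

At $U=V$, the part of (4) that is linear in $X$ is $(\lambda_j-\lambda_i)X_{ij}$. Therefore $U_+$ is well defined and smooth in $(U,V,\Lambda)$ near $U=V$. For a positive integer $r$, the method *has order $r$ at* $(V,\Lambda)$ if

$$
\|U_+-V\|=\mathbf O(\|U-V\|^r)\qquad\text{as }U\to V.
$$

The constant may depend on the problem, and a higher order is not excluded. The condition says that finitely many derivatives vanish, so it defines a closed set of problems. The method *has order $r$* if it has order $r$ at every problem. A connection *admits order $r$* if some retraction gives a method of order $r$.

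Define the *defect* of the method by

$$
\Delta^U(X,\Lambda)=F^U\big(X,\;R_U(X)^T\Lambda R_U(X)\big). \tag{5}
$$

It is the residual left in the Newton equation by the step that would land exactly on the solution. It is defined for all diagonal $\Lambda$ and is linear in $\Lambda$.

**LEMMA 2.2.** *Let $W\subseteq\mathrm O(N)$ be open, and let $L$ be a nonempty open set of diagonal matrices with strictly increasing entries. The method has order $r$ at every problem in $W\times L$ if and only if*

$$
\Delta^U(X,\Lambda)=\mathbf O(\|X\|^r)\qquad\text{as }X\to0 \tag{6}
$$

*for every $U\in W$ and every diagonal matrix $\Lambda$.*

*Proof.* Fix $\Lambda\in L$. For $U$ near $V$ there is a unique small $\xi\in\mathrm{Sk}(N)$ with $R_U(\xi)U=V$. It is smooth in $(U,V)$, and $\|\xi\|$ is comparable to $\|U-V\|$. Moreover $H=R_U(\xi)^T\Lambda R_U(\xi)$. If $X$ is the Newton step, then

$$
\eta(U,V):=\Delta^U(\xi,\Lambda)=F^U(\xi,H)-F^U(X,H).
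$$

The map $F^U(\cdot,H)$ is affine with invertible linear part, and $R_U$ is a local diffeomorphism. Hence $\|\eta(U,V)\|$, $\|\xi-X\|$, and $\|U_+-V\|$ are comparable, locally uniformly near $U=V$.

Suppose that $\eta=\mathbf O(\|U-V\|^r)$ as $U\to V$, for each fixed $V\in W$. Then the derivatives of $\eta$ in $U$ of order less than $r$ vanish on the diagonal of $W\times W$. Since $\eta$ is smooth, Taylor's theorem makes the estimate locally uniform. It therefore also holds as $V\to U$ for each fixed $U\in W$. The same argument applies with the variables exchanged. Thus order $r$ on $W\times L$ is equivalent to (6) for $U\in W$ and $\Lambda\in L$. Finally, (5) is linear in $\Lambda$, and $L$ spans the diagonal matrices. ∎

**REMARK 2.3.** The spectrum must be allowed to vary. If $\Lambda$ is known in advance, then for any connection and fixed $U$ the Newton step is a locally invertible function of $V$. The inverse function defines a retraction for which the method terminates in one step.

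## 3. NEWTON EQUATIONS OF ORDER THREE AND FOUR

In this section the defect is expanded in powers of $X$. The quadratic terms give a normal form for the Newton equation, and the cubic terms then single out (1). Write

$$
R_U(X)=\exp\big(X-P(X)+\mathbf O(\|X\|^3)\big),
$$

where $P:\mathrm{Sk}(N)\to\mathrm{Sk}(N)$ is homogeneous quadratic and depends on $U$.

**PROPOSITION 3.1.** *Fix $U$. The estimate (6) always holds with $r=2$. It holds with $r=3$ for all diagonal $\Lambda$ if and only if there are linear forms $b_{ij}=b_{ji}$ on $\mathrm{Sk}(N)$ and numbers $p_{ijk}$ (for $i\neq j$ and all $k$) with*

$$
p_{iji}=0,\qquad p_{ijj}=1,\qquad p_{ijk}+p_{jik}=1, \tag{7}
$$

*such that*

$$
F_{ij}(X,H)=\big(1+b_{ij}(X)\big)H_{ij}+\sum_{k}\big(p_{ijk}X_{ik}H_{kj}+p_{jik}X_{jk}H_{ki}\big), \tag{8}
$$

$$
P(X)_{ij}=b_{ij}(X)X_{ij}+\sum_{k}\big(p_{ijk}-\tfrac12\big)X_{ik}X_{kj}. \tag{9}
$$

*In particular, a connection admits order three if and only if its Newton equation has the form (7), (8) at every $U$.*

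*Proof.* Let $H=R_U(X)^T\Lambda R_U(X)$. Expanding the exponential gives $H_{ii}=\lambda_i+\mathbf O(\|X\|^2)$ and, for $i\ne j$,

$$
H_{ij}=(\lambda_i-\lambda_j)\big(X_{ij}-P(X)_{ij}\big)+\tfrac12\sum_k(\lambda_i+\lambda_j-2\lambda_k)X_{ik}X_{kj}+\mathbf O(\|X\|^3).
$$

The first order part of $H$ is $H'=[\Lambda,X]$, and

$$
X_{ik}H'_{kj}=(\lambda_k-\lambda_j)X_{ik}X_{kj},\qquad X_{jk}H'_{ki}=(\lambda_k-\lambda_i)X_{ik}X_{kj}. \tag{10}
$$

Define the bilinear form

$$
\hat K_{ij}(X,H)=K_{ij}(X,H)-\tfrac12\sum_{k\ne i,j}(X_{ik}H_{kj}+X_{jk}H_{ki}).
$$

Substitution in (4) gives

$$
\Delta_{ij}=\hat K_{ij}(X,H')-(\lambda_i-\lambda_j)P(X)_{ij}+\mathbf O(\|X\|^3). \tag{11}
$$

This proves the first assertion.

Let $e,f$ range over the unordered pairs of indices. For $e=\{a,b\}$ with $a<b$, write $X_e=X_{ab}$, $H_e=H_{ab}$, and $\alpha_e=\lambda_a-\lambda_b$. If $\hat K_{ij}(X,H)=\sum\kappa_{ef}X_eH_f$, then

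$$
\hat K_{ij}(X,H')=\sum_{e,f}\kappa_{ef}\,\alpha_fX_eX_f .
$$

Suppose that the quadratic part of (11) vanishes. Since $P$ does not depend on $\Lambda$, each of the linear forms $\kappa_{ef}\alpha_f+\kappa_{fe}\alpha_e$ is a constant multiple of $\lambda_i-\lambda_j$.

Two distinct forms $\alpha_e$ are linearly independent, and three are dependent exactly when their pairs form a triangle. Hence for $f\ne\{i,j\}$ one has $\kappa_{ef}=0$, unless $e$ and $f$ are the pairs $\{i,k\}$ and $\{j,k\}$ for some $k\ne i,j$. By (10), the two terms that belong to such a $k$ must form a multiple of $X_{ik}H_{kj}-X_{jk}H_{ki}$. Call this multiple $p_{ijk}-\frac12$, and collect the terms with $f=\{i,j\}$ as $b_{ij}(X)H_{ij}$. Since $K_{ij}=K_{ji}$, this gives (7) and (8). The values of $p_{iji}$ and $p_{ijj}$ account for the middle term of (4).

Conversely, whenever (7) and (8) hold, (10) shows that $\hat K_{ij}(X,H')$ is $\lambda_i-\lambda_j$ times the right-hand side of (9). The quadratic part of (11) then vanishes exactly when (9) holds. By (7), formula (9) defines a skew symmetric matrix, so $\exp(X-P(X))$ is a retraction. The last assertion follows from Lemma 2.2. ∎

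The next algorithm generalizes Mahony's. Let $C=\operatorname{diag}(c_1,\dots,c_N)$ have distinct entries, let $B$ be a linear map from $\mathrm{Sk}(N)$ to the diagonal matrices, and let $s\ge1$.

**ALGORITHM 3.2** (Commutator equation with $s$ exponentials).

Given $U$, put $H=UH_0U^T$ and find $X\in\mathrm{Sk}(N)$ such that $M_0=C+[C,X]+B(X)$ commutes with $H$.

For $\ell=0,\dots,s-1$, define $Y_\ell\in\mathrm{Sk}(N)$ and $M_{\ell+1}$ by

$$
(Y_\ell)_{ij}=\frac{(M_\ell)_{ij}}{(M_\ell)_{ii}-(M_\ell)_{jj}}\quad(i\ne j),\qquad M_{\ell+1}=e^{Y_\ell}M_\ell e^{-Y_\ell}.
$$

Take $U_+=e^{Y_{s-1}}\cdots e^{Y_0}U$ as the next iterate.

For $C=D$, $B=0$, and $s=1$ this is Mahony's method. The inner loop is the classical first order correction of a nearly diagonal matrix (Jahn, 1948; Davies and Modi, 1986). Here it is applied to $M_0$, which is a function of $X$, and it makes no further use of $H_0$.

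**THEOREM 3.3.** *Let $N\ge3$, and let $\nabla$ be a smooth affine connection on $\mathrm O(N)$. The following are equivalent.*

(a) *$\nabla$ admits order four.*

(b) *At each $U$ there are a diagonal matrix $C$ with distinct entries and a linear map $B$ from $\mathrm{Sk}(N)$ to the diagonal matrices such that, for all skew symmetric $X$, all symmetric $H$, and all $i\ne j$,*

$$
(c_i-c_j)F_{ij}(X,H)=\big[C+[C,X]+B(X),\,H\big]_{ij}. \tag{12}
$$

(c) *$\nabla$ admits every order.*

*When* (b) *holds, Algorithm 3.2 has order $2^s$.*

*Proof.* Clearly (c) implies (a).

Assume (a), and fix $U$. The argument uses only the estimate (6) at this $U$ with $r=4$. By Proposition 3.1, the Newton equation has the form (7), (8).

Lemma 2.2 allows $\Lambda$ to have repeated entries, so take $\Lambda=e_me_m^T$. Fix $X$ with all off-diagonal entries nonzero, and evaluate the defect at $\varepsilon X$. Then $H=vv^T$ with $v=R_U(\varepsilon X)^Te_m$, and

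$$
v_m=1+\mathbf O(\varepsilon^2),\qquad v_k=-\varepsilon X_{km}+\mathbf O(\varepsilon^2)\quad(k\ne m).
$$

Put $\rho_{ij}=F_{ij}(\varepsilon X,vv^T)/(v_iv_j)$. By (6), $\rho_{ij}=\mathbf O(\varepsilon^2)$ for all $i\ne j$. By (8),

$$
\rho_{ij}=1+\varepsilon b_{ij}(X)+\frac{\varepsilon}{v_i}\sum_kp_{ijk}X_{ik}v_k+\frac{\varepsilon}{v_j}\sum_kp_{jik}X_{jk}v_k .
$$

When $j=m$ the last term is $\mathbf O(\varepsilon^2)$, because $X_{mm}=0$.

Now let $i,j,m$ be distinct, and form the combination $\rho_{ij}-p_{ijm}\rho_{im}-p_{jim}\rho_{jm}$. By (7), the constant terms cancel, and so do the terms with $k=m$. The coefficient of $\varepsilon$ in what remains must vanish:

$$
\begin{aligned}
0={}&\big(b_{ij}-p_{ijm}b_{im}-p_{jim}b_{jm}\big)(X)
+\sum_{k\ne i,m}\big(p_{ijk}-p_{ijm}p_{imk}\big)\frac{X_{ik}X_{km}}{X_{im}}\\
&+\sum_{k\ne j,m}\big(p_{jik}-p_{jim}p_{jmk}\big)\frac{X_{jk}X_{km}}{X_{jm}} .
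\end{aligned}
$$

This holds on an open set of matrices $X$. The fractions are distinct Laurent monomials in the independent entries of $X$, and none of them is a polynomial. Therefore

$$
p_{ijk}=p_{ijm}\,p_{imk},\qquad b_{ij}=p_{ijm}b_{im}+p_{jim}b_{jm} \tag{13}
$$

for all distinct $i,j,m$ and all $k$. The cases $k=i$ and $k=m$ follow from (7). In particular, taking $k=j$,

$$
p_{ijm}\,p_{imj}=1 . \tag{14}
$$

Consider the vectors $\mathbf p_{ij}=(p_{ij1},\dots,p_{ijN})$ and $\mathbf 1=(1,\dots,1)$, and put $c=\mathbf p_{12}$. By (7), $\mathbf p_{ji}=\mathbf 1-\mathbf p_{ij}$. By (13), $\mathbf p_{ij}$ is a multiple of $\mathbf p_{im}$. Passing from $\mathbf p_{12}$ to $\mathbf p_{1i}$, then to $\mathbf p_{i1}$, and then to $\mathbf p_{ij}$, one sees that every $\mathbf p_{ij}$ lies in the span of $\mathbf 1$ and $c$. Its $i$th entry is $0$ and its $j$th entry is $1$. Hence $c_i\ne c_j$ and

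$$
p_{ijk}=\frac{c_i-c_k}{c_i-c_j}.
$$

The forms $\beta_{ij}=(c_i-c_j)b_{ij}$ satisfy $\beta_{ji}=-\beta_{ij}$, and the second relation in (13) becomes $\beta_{ij}=\beta_{im}+\beta_{mj}$. Thus $\beta_{ij}=B_i-B_j$, where $B_1=0$ and $B_i=\beta_{i1}$ for $i>1$. Multiplying (8) by $c_i-c_j$ gives

$$
\big(c_i+B_i(X)-c_j-B_j(X)\big)H_{ij}+\sum_k(c_i-c_k)X_{ik}H_{kj}-\sum_kH_{ik}(c_k-c_j)X_{kj}.
$$

This is the right-hand side of (12) with $C=\operatorname{diag}(c)$ and $B=\operatorname{diag}(B_1,\dots,B_N)$. So (b) holds.

Finally, assume (b). Neither (12) nor Algorithm 3.2 changes if $C$ and $B$ are multiplied by a common nonzero factor, or if multiples of $I$ are added to them. One may therefore take $c_1=0$, $c_2=1$, and $B_1=0$. Then $c_k=p_{12k}$ and $B_i=c_ib_{i1}$ can be read from the coefficients of $F^U$, so they are smooth in $U$.

Regard the inner loop of Algorithm 3.2 as a function of an arbitrary small $X$. Write $\operatorname{diag}M$ and $\operatorname{off}M$ for the diagonal and off-diagonal parts of $M$. By construction, $[Y_\ell,\operatorname{diag}M_\ell]=-\operatorname{off}M_\ell$. The diagonal entries of $M_\ell$ stay near the distinct numbers $c_i$, so

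$$
M_{\ell+1}=\operatorname{diag}M_\ell+\mathbf O(\|\operatorname{off}M_\ell\|^2).
$$

By induction, $\operatorname{off}M_\ell$ and $Y_\ell$ are $\mathbf O(\|X\|^{2^\ell})$. Also $Y_0=X+\mathbf O(\|X\|^2)$. Hence $R=e^{Y_{s-1}}\cdots e^{Y_0}$ is a retraction, and $M_s=RM_0R^T$. For every diagonal $\Lambda$,

$$
[M_0,R^T\Lambda R]=R^T[M_s,\Lambda]R=\mathbf O(\|X\|^{2^s}).
$$

By (12) and Lemma 2.2, the method has order $2^s$. Since $s$ is arbitrary, (c) follows. ∎

**REMARK 3.4.** With its original update $e^X$, Mahony's method has order exactly two at every problem. Indeed, (8) holds with $b_{ij}=0$ and $p_{ijk}=d_{ik}/d_{ij}$, while $P=0$. By (11), the coefficient of $X_{13}X_{32}$ in $\Delta_{12}$ is $(\lambda_1-\lambda_2)(p_{123}-\frac12)$, which is nonzero because $p_{123}>1$. The defect does not depend on $U$, so the comparison in the proof of Lemma 2.2 applies to each problem separately. A second exponential, with no second linear system, raises the order to four.

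## 4. SYMMETRIC HESSIANS

In this section the classification is applied to connections without torsion. If $T$ is the torsion of $\nabla$, then $\mathscr H(X,Z)-\mathscr H(Z,X)=-T(\tilde X,\tilde Z)\phi$. By (3), the Hessian is symmetric for all $H_0$ exactly when $T=0$. This includes every Riemannian Hessian. It also includes the Hessian at $X=0$ of $X\mapsto\phi(S_U(X)U)$ for any retraction $S$, since the second order terms of $S$ define a torsion free connection with that Hessian.

### 4.1. The Order Barrier

**LEMMA 4.1.** *A connection whose Newton equation has the form (7), (8) at $U$ is torsion free at $U$ if and only if each $b_{ij}(X)$ is a multiple of $X_{ij}$ and*

$$
p_{ijk}=\frac{d_i-t_{ijk}}{d_i-d_j}\qquad(i,j,k\text{ distinct}), \tag{15}
$$

*where $t_{ijk}$ is symmetric in its three indices. In that case, for distinct indices,*

$$
\nabla_{\tilde E_{ij}}\tilde E_{ij}=-b_{ij}(E_{ij})\tilde E_{ij},\qquad
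\nabla_{\tilde E_{ij}}\tilde E_{ik}=\frac{t_{ijk}-d_k}{d_{jk}}\tilde E_{jk},\qquad
\nabla_{\tilde E_{ij}}\tilde E_{kl}=0 . \tag{16}
$$

*Proof.* One has $\mathscr H(X,E_{ij})=2d_{ij}\big(F_{ij}(X,H)-H_{ij}\big)$. Hence (8) gives

$$
\begin{aligned}
\mathscr H(E_{ij},E_{ij})&=2d_{ij}\big(b_{ij}(E_{ij})H_{ij}+H_{jj}-H_{ii}\big),\\
\mathscr H(E_{ij},E_{ik})&=2d_{ik}\big(b_{ik}(E_{ij})H_{ik}+p_{ikj}H_{jk}\big),\\
\mathscr H(E_{ij},E_{kl})&=2d_{kl}\,b_{kl}(E_{ij})H_{kl}.
\end{aligned}
$$

Symmetry for all $H$ therefore means that $b_{ij}$ vanishes on every basis element other than $\pm E_{ij}$, and that $d_{ij}p_{ijk}=d_{ik}p_{ikj}$. Put $t_{ijk}=d_i-d_{ij}p_{ijk}$. By (7), this is always symmetric in $i,j$, and the last condition says that it is symmetric in $j,k$. Subtracting the displayed expressions from the second derivatives in (3) gives (16). ∎

**THEOREM 4.2.** *Let $N\ge3$, let $\nabla$ be a smooth torsion free connection on $\mathrm O(N)$, and let $R$ be any retraction. For an open and dense set of symmetric matrices $H_0$, Algorithm 2.1 fails to have order four at each maximizer of $\phi$.*

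*Proof.* The problems at which the method has order four form a closed set. Suppose that this set contains a nonempty open set $W\times L$, and fix $U\in W$. By Lemma 2.2, (6) holds at $U$ with $r=4$. The proof of Theorem 3.3 then gives (7), (8), and (14) at $U$. Together with (15), this yields

$$
1=p_{213}\,p_{231}=\frac{(d_2-t_{123})^2}{(d_2-d_1)(d_2-d_3)}\le0,
$$

a contradiction. So the set is closed and nowhere dense. The same is true of its image under the finite covering $(V,\Lambda)\mapsto H_0$. Since the matrices with distinct eigenvalues are open and dense, the result follows. ∎

### 4.2. Riemannian Metrics

Define a right invariant metric on $\mathrm O(N)$ by

$$
g_D(XU,ZU)=\sum_{i<j}(d_j-d_i)X_{ij}Z_{ij}. \tag{17}
$$

This is the homogeneous metric mentioned in the introduction. It is induced by a Kähler metric on the complex flag manifold.

**THEOREM 4.3.** *Let $N\ge3$, and let $g$ be any smooth Riemannian metric on $\mathrm O(N)$. The Levi-Civita connection of $g$ admits order three if and only if $g$ is a constant multiple of $g_D$ on each component of $\mathrm O(N)$.*

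*Proof.* The fields $f_{ij}=\tilde E_{ij}/\sqrt{|d_{ij}|}$, $i<j$, form an orthonormal frame for $g_D$. Put $f_{ji}=-f_{ij}$ and $\sigma_{ik}=\operatorname{sgn}(i-k)$. In this frame the middle formula of (16) reads

$$
\nabla_{\tilde E_{ij}}f_{ik}=\sigma_{jk}\,\omega_{ijk}f_{jk},\qquad 
\nabla_{\tilde E_{ij}}f_{jk}=-\sigma_{ik}\,\omega_{ijk}f_{ik},\qquad 
\omega_{ijk}=\frac{t_{ijk}-d_k}{\sqrt{|d_{ik}d_{jk}|}} . \tag{18}
$$

First take $b_{ij}=0$, and let $t_{ijk}$ be the median of $d_i,d_j,d_k$. Then (8) and (15) define a torsion free connection that admits order three. If $k$ lies between $i$ and $j$, then $\omega_{ijk}=0$, and otherwise $\sigma_{ik}=\sigma_{jk}$. So each $\nabla_{\tilde E_{ij}}$ acts on the frame by a skew symmetric matrix. The connection is therefore the Levi-Civita connection of $g_D$, and of its locally constant multiples.

Conversely, suppose that the Levi-Civita connection $\nabla$ of $g$ admits order three. By Proposition 3.1 and Lemma 4.1, it satisfies (16) and (18), with coefficients that are smooth functions on $\mathrm O(N)$. The argument proceeds by parallel transport around the circles of plane rotations.

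*Three indices.* Fix three indices, and call them $1<2<3$ to simplify the notation. Write $t=t_{123}$ and $\omega_k=\omega_{ijk}$, where $\{i,j,k\}=\{1,2,3\}$. Let $\Sigma=\mathrm{SO}(3)U_0$ be any coset of the group of rotations in these coordinates. It is compact and connected, and it carries the normalized Haar measure. For $U\in\Sigma$, put

$$
\Theta_k(U)=\int_0^{2\pi}\omega_k\big(e^{\tau E_{ij}}U\big)\,d\tau .
$$

Parallel transport around the circle $e^{\tau E_{ij}}U$ is an isometry of $g$ at $U$. By (16), it multiplies $f_{ij}$ by a positive number, which must be $1$. By (18), it acts on the plane of $f_{ik}$ and $f_{jk}$ as $\exp(-\Theta_kJ)$, where

$$
J=\begin{pmatrix}0&-\sigma_{ik}\\ \sigma_{jk}&0\end{pmatrix}.
$$

For $k=1,3$ this is a rotation through $\pm\Theta_k$. For $k=2$ it has eigenvalues $e^{\pm\Theta_2}$, so $\Theta_2\equiv0$.

By invariance of the measure, the mean of $\Theta_k$ over $\Sigma$ is $2\pi$ times the mean of $\omega_k$. Taking $k=2$ shows that the mean of $t$ is $d_2$. The means of $\Theta_1$ and $\Theta_3$ are therefore

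$$
2\pi\sqrt a\quad\text{and}\quad-2\pi\sqrt{1-a},\qquad\text{where } a=\frac{d_2-d_1}{d_3-d_1}\in(0,1).
$$

At least one of these has absolute value in $[\sqrt2\pi,2\pi)$. Let $\Theta$ be the corresponding function and $\bar\Theta$ its mean, so that $\bar\Theta\notin\pi\mathbb Z$. Put

$$
\Omega=\{U\in\Sigma\mid\Theta(U)\notin\pi\mathbb Z\}.
$$

This set is open, and it is a union of the circles used to define $\Theta$.

At a point of $\Omega$, the Gram matrix of $f_{12},f_{13},f_{23}$ with respect to $g$ commutes with a rotation about a coordinate axis through an angle outside $\pi\mathbb Z$. It is therefore diagonal. Differentiating $g(f_{ik},f_{jk})=0$ along $\tilde E_{ij}$ gives, on $\Omega$ and for each $k\in\{1,2,3\}$,

$$
\omega_k\big(\sigma_{jk}\,g(f_{jk},f_{jk})-\sigma_{ik}\,g(f_{ik},f_{ik})\big)=0 . \tag{19}
$$

For $k=2$ the two signs are opposite, so $t=d_2$ on $\Omega$. Consequently $\Theta=\bar\Theta$ on $\Omega$. Thus the continuous function $\Theta$ takes all its values in the discrete set $\pi\mathbb Z\cup\{\bar\Theta\}$. It is constant, hence equal to its mean, and $\Omega=\Sigma$.

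It follows that on all of $\Sigma$ the three fields are $g$-orthogonal and $t=d_2$. Since $\omega_1$ and $\omega_3$ are then nonzero, (19) shows that the three fields have the same length. Orthogonality and (18) give $\tilde E_{ij}\,g(f_{ik},f_{ik})=0$, so this length is constant on $\Sigma$.

*All indices.* The triple and the coset were arbitrary. So every $t_{ijk}$ is the median of $d_i,d_j,d_k$, and two frame fields with one index in common are $g$-orthogonal and of equal length. Hence all frame fields have the same length. This length is annihilated by every $\tilde E_{ij}$, so it is locally constant.

It remains to treat fields with disjoint pairs of indices. For distinct $i,j,k,l$, differentiate $g(f_{ik},f_{il})=0$ along $\tilde E_{ij}$ to obtain

$$
\sigma_{jk}\,\omega_{ijk}\,g(f_{jk},f_{il})+\sigma_{jl}\,\omega_{ijl}\,g(f_{ik},f_{jl})=0 .
$$

Here $\omega_{ijk}=0$ exactly when $k$ lies between $i$ and $j$. Given four indices, call them $1<2<3<4$. The choices $(i,j,k,l)=(1,3,2,4)$ and $(3,1,2,4)$ give $g(f_{12},f_{34})=0$ and $g(f_{23},f_{14})=0$. The choice $(1,2,3,4)$ then gives $g(f_{13},f_{24})=0$. Thus $g$ is a locally constant multiple of $g_D$. ∎

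**REMARK 4.4.** For $g_D$, write $\nabla_{\tilde X}\tilde X=\Gamma(X)U$. By (16),

$$
\Gamma(X)_{ij}=\sum_{k\ne i,j}\frac{d_i+d_j-2t_{ijk}}{d_{ij}}X_{ik}X_{kj},
$$

which is twice the right-hand side of (9). The Riemannian exponential is $\exp\big(X-\frac12\Gamma(X)+\mathbf O(\|X\|^3)\big)U$. Hence the ordinary geodesic Newton method for $g_D$ has order three, as does the method with the explicit update $\exp\big(X-\frac12\Gamma(X)\big)U$.

### 4.3. Comparisons

Table 1 collects the consequences for particular connections. In its first two rows, the coefficients of $X_{ik}H_{kj}$ and $X_{jk}H_{ki}$ in $F_{ij}$, for $k\ne i,j$, add up to $2$ and $\frac32$ respectively, so (7) fails. In the third row $p_{123}=1$, so (9) fails for the update $e^X$. In the fourth row (9) gives $P=0$, while (14) fails.

**TABLE 1.** Orders valid for all $H_0$ with distinct eigenvalues, $N\ge3$

| Connection | Order with update $e^X$ | Best order over all retractions |
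|---|---|---|
| $\nabla_{\tilde X}\tilde Z=0$ (linearization of $[D,H]=0$, as in Owren and Welfert) | 2 | 2 |
| $\nabla_{\tilde X}\tilde Z=\frac12[\tilde X,\tilde Z]$ (bi-invariant metric, Smith) | 2 | 2 |
| Levi-Civita connection of $g_D$ | 2 | 3 |
| Equation (8) with $b_{ij}=0$ and $p_{ijk}=\frac12$ for distinct indices | 3 | 3 |
| $\nabla_{\tilde X}\tilde Z=[\tilde X,\tilde Z]$ (Mahony) | 2 | unbounded |

These are local one-step orders in exact arithmetic. They do not measure the cost of solving the Newton equation, and the barriers do not apply to updates that use $H_0$ a second time.

**REMARK 4.5.** By (3) and (17), the $g_D$-gradient of $\phi$ is $2(H_--H_+)U$, where $H_-$ and $H_+$ are the strictly lower and upper triangular parts of $H$. The gradient flow is therefore $\dot H=2[H_--H_+,H]$. Up to a linear change of time this is the Toda flow, which interpolates the unshifted QR algorithm applied to $e^{H}$ (Symes, 1982). Its gradient structure is well known; see Bloch and Karp (2023) for a recent account. Theorem 4.3 shows that the only Riemannian metric, up to scale, in which the Newton method for $\phi$ can converge cubically for every $H_0$ with distinct eigenvalues is one whose gradient flow is the continuous QR algorithm.
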